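# Parallel scheduling of task trees with limited memory and unknown processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the execution of an in-tree of tasks on $p$ processors sharing a memory, when the tree and the file sizes are known but the processing times are not. The makespan is compared with the optimum under unlimited memory, and the peak memory with the sequential optimum $M_{seq}$. If each task is executed once, no scheduler using memory at most $\beta(p)M_{seq}$ has a makespan ratio below $p$, whatever the function $\beta$.

Recomputation, which is useless on trees when the times are known, removes this obstacle. Assume that a task takes the same time whenever it is executed. For arbitrary file sizes and $0<\varepsilon\le 1$, we give a deterministic scheduler that executes each task at most twice, has makespan ratio $3+\varepsilon$, and uses memory $O(p/\varepsilon)M_{seq}$. The linear dependence on $p$ is necessary. The constant 3 is optimal as $p\to\infty$, even for randomized schedulers with any memory bound $\beta(p)M_{seq}$. Finally, if the times are known within a factor $\rho$ and each task is executed once, the worst-case memory needed for a makespan ratio $\alpha\in[3,p/4]$ is $\Theta(\rho p/\alpha)M_{seq}$.

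## 1 Introduction

In multifrontal sparse factorization, the computation is a tree whose tasks pass large files to their parents. Running many tasks at once shortens the execution but increases the number of files to be stored. Eyraud-Dubois, Marchal, Sinnen and Vivien [5] formalized this trade-off. They proved that on $p$ processors, an approximation ratio $\alpha$ for the makespan and a ratio $\beta$ for the peak memory must satisfy $\alpha\beta\ge p$. They also designed heuristics that respect a memory limit.

Two features of their study lead to our question. First, they treat in-trees and out-trees as equivalent, since a schedule for one can be played backwards to give a schedule for the other. Playing a schedule backwards requires the processing times in advance. Second, their heuristics ParInnerFirstMemLimit and MemBookingInnerFirst never read the processing times, and both have worst-case makespan ratio $p$, the ratio of a sequential execution. On out-trees, by contrast, work stealing needs no processing times and achieves $\alpha=2-1/p$ with $\beta=p$ (Section 3.3).

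Can an in-tree be processed quickly in bounded memory without knowing how long its tasks take? The answer depends on whether a task may be executed twice. We prove the following results.

- If each task is executed once, the makespan ratio is at least $p$ for every memory ratio $\beta(p)$ (Theorem 1). So no such amount of extra memory improves the worst case of the two heuristics above.
- If tasks may be repeated, with the same processing time, two executions per task suffice to reach $\alpha=3+\varepsilon$ with $\beta=(10+6/\varepsilon)p$, and $\alpha=3$ with $\beta=O(p^2)$ (Theorem 4). This holds for all trees and all file sizes.
- With any number of repetitions, with randomization, and with any $\beta(p)$, the makespan ratio is at least $3-7p^{-1/3}$ (Theorem 2). Hence 3 is the best ratio that holds for all $p$.
- Without repetitions, an uncertainty of a factor $\rho$ on the times costs the same factor in memory: for $3\le\alpha\le p/4$, the best memory ratio is $\Theta(\rho p/\alpha)$ (Theorems 1 and 3).

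We discuss earlier work in Section 2 and define the model in Section 3. Section 4 contains the lower bounds and Section 5 the algorithms.

## 2 Background and Related Work

### 2.1 Memory-aware scheduling

Liu [11] showed how to compute a sequential traversal of minimum peak memory in polynomial time. The parallel problem comes from [5], which is the work closest to ours. Aupy, Brasseur and Marchal [2] gave a dynamic tree scheduler that books memory so as to terminate within a given limit. For general graphs, Marchal, Nagy, Simon and Vivien [12] add edges until every execution fits in memory, and Lamprou et al. [9] give a memory-aware list scheduler. These studies guarantee the memory limit and assess the makespan experimentally. We borrow the idea of adding edges from [12], and show that on trees it can be done with a makespan guarantee that survives errors in the processing times.

### 2.2 Scheduling without processing times

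Without memory constraints, Graham's list scheduling [7] has ratio $2-1/p$, and Shmoys, Wein and Williamson [15] showed that no deterministic scheduler ignorant of the times does better. The device of hiding a few long tasks among many short ones, which we use in Theorem 2, comes from their lower bounds.

Blumofe and Leiserson [4] obtain linear speedup for fork-join programs with $p$ times the sequential stack space. This does not settle our question. Evaluating an in-tree recursively keeps a frame for every ancestor of the current task, so the stack can be arbitrarily large on trees with $M_{seq}=3$. The space bound of Blelloch, Gibbons and Matias [3] also grows with the depth. Lee et al. [10] show that limiting the space of a nonuniform pipeline can destroy its speedup. A similar blocking effect underlies Theorem 1, although our instances are easy once the times are known.

More recently, Feng, Yang and Zhang [6] used restarts to obtain a constant ratio for the total flow time of independent jobs whose memory grows as they run. Agrawal et al. [1] study trees without clairvoyance under a flow-time objective.

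### 2.3 Recomputation

In the pebble game on general graphs, recomputation trades time for space [8]. On trees it saves neither when the times are known. Here it serves another purpose: a first execution measures a task, and a second one produces its output when that output is needed. We know of no earlier constant makespan ratio for in-trees with unknown times and a memory ratio depending only on $p$.

## 3 Model and objectives

### 3.1 Application model

We use the model of [5]. Each task $i$ of an in-tree $T$ has a processing time $w_i\ge0$, an execution file of size $n_i\ge0$, and an output file of size $f_i\ge0$. While $i$ runs, the memory holds the outputs of its children and $n_i+f_i$ further units. The execution file is released at completion. We write $W$ for the total processing time and $CP$ for the largest processing time of a leaf-to-root path.

A task counts as its own ancestor and descendant unless we say *proper*. A set of tasks is *upward closed* if it contains all ancestors of its elements. Its *leaves* are its elements with no child in the set. An *antichain* is a set in which no task is a proper ancestor of another. In an upward closed set with $\lambda$ leaves, an antichain has at most $\lambda$ elements.

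The minimum peak memory $M_{seq}$ of a sequential traversal does not depend on the $w_i$. We compute an optimal traversal [11] and number the tasks $1,\dots,n$ in its order. Task $j$ is *live at* $u$ if $j<u\le parent(j)$. For every task $u$,

$$
n_u+f_u+\sum_{j\text{ live at }u}f_j\ \le\ M_{seq}. \tag{1}
$$

In particular, any connected set of tasks can be executed in increasing order within memory $M_{seq}$, not counting inputs that come from outside the set.

### 3.2 Platform model and objectives

There are $p\ge2$ identical processors and one shared memory. Tasks are not preempted.

In a *one-shot* schedule, as in [5], each task is executed once and its output is deleted when its parent completes. With *recomputation*, a file that is not in use may be kept or deleted at will, and a task may be executed several times. Every execution of $i$ takes time $w_i$. The schedule ends when the root completes.

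Recomputation does not help when the times are known. Indeed, keep the final execution of the root and, recursively, the executions that produced the inputs of a kept execution. Since $T$ is a tree, this leaves a one-shot schedule whose makespan and peak memory are no larger.

A scheduler always knows $T$ and the file sizes. It is *non-clairvoyant* if it learns about $w_i$ only by running $i$. It has *$\rho$-estimates*, for $\rho\ge1$, if it is also given numbers $\hat w_i$ with $\hat w_i\le w_i\le\rho\hat w_i$. As usual, we do not count the time and space of the scheduler's own bookkeeping.

Let $C^*\ge\max(W/p,CP)$ be the optimal makespan with unlimited memory.

**Definition 1.** An *$(\alpha,\beta)$-scheduler* has, on every instance, makespan $C_{\max}\le\alpha C^*$ and peak memory at most $\beta M_{seq}$. The ratios may depend on $p$, and on $\rho$ when estimates are given. For a randomized scheduler, the makespan bound holds in expectation and the memory bound holds always.

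By [5, Lemma 2] and the observation above, $\alpha\beta\ge p$ with or without recomputation.

A *list schedule* never leaves a processor idle while a task is ready. We use Graham's bound [7]: on an acyclic graph with total processing time $E$ and longest path $\Lambda$, every list schedule has makespan at most

$$
E/p+(1-1/p)\Lambda. \tag{2}
$$

### 3.3 Comparison with out-trees

For comparison only, we restate the work-stealing argument of [4] in this model. In the out-tree, task $u$ reads a file of size $f_u$ and produces the files of its children. Each processor owns a pool of ready tasks. It runs the one with the largest number and then adds its children to the pool. If its pool is empty, it takes one waiting task from another pool.

Between two steals, a processor runs tasks in decreasing order. So while it runs $u$, the tasks in its pool and the children of $u$ are all live at $u$. By (1) and (2), this is a one-shot non-clairvoyant $(2-1/p,\,p)$-scheduler. From now on, all trees are in-trees.

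## 4 Lower bounds for unit-size files

In this section $f_i=1$ and $n_i=0$ for all $i$. A *comb* has leaves $l_1,\dots,l_N$ and spine tasks $s_1,\dots,s_N$. The children of $s_i$ are $l_i$ and, if $i>1$, $s_{i-1}$. Spine tasks take time zero. A comb with $N\ge2$ has $M_{seq}=3$.

Both proofs draw the processing times from a finite distribution. An $(\alpha,\beta)$-scheduler satisfies $\mathbb E[C_{\max}]\le\alpha\,\mathbb E[C^*]$. To bound $\mathbb E[C_{\max}]$ from below, we may fix the random choices of the scheduler, so we treat it as deterministic.

### 4.1 Schedulers without recomputation

**Theorem 1.** *Consider a one-shot $(\alpha,\beta)$-scheduler, possibly randomized.*

1. *If it is non-clairvoyant, then $\alpha\ge p$.*
2. *If it has $\rho$-estimates, then $\alpha\ge \rho p/(2\rho+12\beta)$.*

*Proof.* Let $B=\lfloor3\beta\rfloor$. Take a comb whose leaves form $p$ consecutive sections of $m$ leaves each. In each section, one leaf chosen uniformly and independently is *long* and takes time $\rho$. The other leaves take time 1, and every leaf has estimate 1.

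One can run the $p$ long leaves together and then the other leaves in order, $p$ at a time. Hence $C^*\le\rho+m-1$. This schedule uses at most $2p+2$ units of memory.

Call a long leaf *late* if the long leaves of all earlier sections have completed when it starts. Until they have completed, every started leaf of its section occupies one unit of memory. So a long leaf that is not late is among the first $B$ leaves started in its section.

Fix the other sections, and consider the run in which this section has no long leaf. The actual run agrees with it until the long leaf starts. The long leaf is therefore among the first $B$ with probability at most $B/m$. Late leaves run during disjoint intervals, so

$$
\alpha\ \ge\ \frac{p\rho\,(1-B/m)}{\rho+m-1}.
$$

Taking $m=2B$ proves the second claim. For a non-clairvoyant scheduler we are free to choose $\rho$. Letting $\rho\to\infty$ and then $m\to\infty$ proves the first. ∎

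### 4.2 Schedulers with recomputation

With recomputation, a scheduler can look for long leaves by running short ones and deleting their outputs. We now use many scales of processing times, so that a fast scheduler must do almost all of this work twice.

**Theorem 2.** *For every $\beta$, a non-clairvoyant $(\alpha,\beta)$-scheduler with recomputation has $\alpha\ge3-7p^{-1/3}$. This holds even if it is randomized and may abort executions.*

*Proof.*

**The tree.** Let $k=\lfloor p^{1/3}\rfloor$ and $m=k^2$. Take $m$ combs with $N$ leaves each, and give the root of each comb a new parent, called its *head*. The heads are joined by a further spine of zero-time tasks, as if they were the leaves of a comb. Then $M_{seq}\le4$, so the scheduler uses at most $B=\lfloor4\beta\rfloor$ units.

Fix integers $J\ge1$ and $r\ge(J+1)\max(J,B)$. Let $R=r^2$ and $D_j=rR^j$, and let $N$ be a multiple of $D_J$. Each leaf independently receives *level* $j\in\{1,\dots,J\}$ with probability $R^{-j}$, and level 0 otherwise. A leaf of level $j$ takes time $R^j$, so the mean time $\mu$ of a leaf lies in $[J,J+1]$.

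Independently, a uniformly random set of $k$ heads is *long*. These heads take time $H=mN\mu/(p-k)$, and the others take time zero. If $W_c$ is the total time of the leaves of comb $c$, then $\mathbb E|W_c-N\mu|=o(N)$ as $N\to\infty$ with the other parameters fixed.

**Optimal makespan.** List-schedule the leaves of the $k$ combs with long heads. Then run these heads on $k$ processors, while the other $p-k$ processors list-schedule the remaining leaves. No leaf takes longer than $R^J$, so

$$
\mathbb E[C^*]\le kN\mu/p+H+o(N)\le(1+1/k)H+o(N). \tag{3}
$$

**Work done before the last long head.** Let $\tau$ be the first time at which every long head has been started. Then $C_{\max}\ge\tau+H$. Let $\mathcal E$ be the set of combs whose heads have been started by time $\tau$.

List the heads in the order of their first starts. The next head in this list depends only on the levels and on the heads already started. The long heads thus occupy a uniformly random $k$-subset of the $m$ positions. The last of these positions has expectation $k(m+1)/(k+1)$, so $\mathbb E|\mathcal E|\ge km/(k+1)$.

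Every leaf of a comb in $\mathcal E$ has completed by time $\tau$. Call such a leaf *single* if it has completed exactly once by then, and let $W_{\rm single}$ be the total time of the single leaves. We have

$$
p\tau\ \ge\ 2\sum_{c\in\mathcal E}W_c-W_{\rm single}. \tag{4}
$$

**Total time of the single leaves.** We identify a leaf with its index $i$ in its comb. For $j$ at most its level, let $t_j(i)$ be the first time at which some execution of $i$ has lasted $R^j$. When $j$ is the level of $i$, this is its first completion time.

Say that $i$ is *$j$-near* if every leaf of its comb with index at most $i-D_j$ has completed strictly before $t_j(i)$. Say that $i$ is *shadowed* if its comb has a leaf $i'$, of some level $j'\ge1$, with $0<i'-i<D_{j'-1}$. A single leaf $i$ of level $j$ belongs to at least one of four classes.

*Class 1: $i$ is not $j$-near.* Fix a comb, a level $j$, and a window of indices $(a,a+D_j]$, where $a$ is a multiple of $D_j$. If $a=0$, the window contains no such leaf. Otherwise, let $t^*$ be the first time at which leaves $1,\dots,a$ have all completed.

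A leaf $i$ of this class and level in the window satisfies $t_j(i)\le t^*$. Its parent is executed between $t^*$ and $\tau$, using the only output of $i$ produced by then. So $i$ occupies one unit of memory just before $t^*$, and the window contains at most $B$ such leaves. The total time of the class is at most

$$
m\sum_{j=0}^J\frac{N}{D_j}BR^j=\frac{mN(J+1)B}{r}\le mN.
$$

*Class 2: $j$ is the smallest index for which $i$ is $j$-near.* Fix all processing times except that of $i$. In the run where $i$ has level $J$, let $j^*$ be the smallest index for which $i$ is $j^*$-near, if there is one. If $i$ has level $j$ instead, the two runs agree before $t_j(i)$. Hence $i$ is in this class only if its level is $j^*$. Its expected contribution is at most $R^{j^*}\Pr[\text{level}=j^*]\le1$. The expected total time of the class is at most $mN$.

*Class 3: $i$ is shadowed.* This event is independent of the level of $i$, and has probability at most $\sum_{j'=1}^JD_{j'-1}R^{-j'}=J/r$. The expected total time of the class is at most $mN\mu J/r\le mN$.

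*Class 4: $j\ge1$, and $i$ is $(j-1)$-near and not shadowed.* Let $i<i'$ be two such leaves of one comb, of levels $j$ and $j'$. Since $i$ is not shadowed, $i\le i'-D_{j'-1}$. Since $i'$ is $(j'-1)$-near, $t_j(i)<t_{j'-1}(i')$. Within one comb, the intervals $[t_{j-1}(i),t_j(i)]$ are therefore disjoint. Each lies in $[0,\tau]$ and has length at least $R^j-R^{j-1}$. The total time of the class is at most $m\tau R/(R-1)$.

**The ratio.** Taking expectations in (4) gives

$$
\Bigl(p+\frac{mR}{R-1}\Bigr)\mathbb E[\tau]\ \ge\ \Bigl(\frac{2k}{k+1}-\frac3J\Bigr)mN\mu-o(N).
$$

Combine this with (3) and $C_{\max}\ge\tau+H$, and divide by $H$. Let $N\to\infty$ and then $J\to\infty$, so that $R\to\infty$. Since $p\ge k^3$, we obtain

$$
\alpha\,\frac{k+1}{k}\ \ge\ 1+\frac{2k}{k+1}\cdot\frac{p-k}{p+k^2}\ \ge\ 1+\frac{2(k-1)}{k+1}.
$$

Thus $\alpha\ge k(3k-1)/(k+1)^2\ge3-7/(k+1)\ge3-7p^{-1/3}$. ∎

## 5 Algorithms

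Section 5.1 shows how to schedule a tree whose processing times are known except on a few paths to the root. Section 5.2 shows how to acquire this knowledge in bounded memory while keeping every processor busy. Section 5.3 combines the two.

### 5.1 Bounding the memory with extra edges

Extra edges can create long paths that jump from branch to branch. The next lemma limits the weight that a path can collect outside a single branch.

**Lemma 1.** *Let $K_0$ be an upward closed set, possibly empty, with at most $k$ leaves. Give the tasks outside $K_0$ weights $\hat w_i\ge0$, of total $\hat W$, and let $q\ge1$ be an integer. We can add to $T$ edges that carry no file, and dummy tasks that need no time or memory, so that the resulting graph $G$ is acyclic and has the following properties.*

- *(a) Every one-shot schedule of $G$ has peak memory at most $(3q+2k)M_{seq}$.*
- *(b) For every path $\pi$ of $G$ there is a leaf-to-root path $P$ of $T$ such that the non-dummy tasks of $\pi\setminus P$ lie outside $K_0$ and have total weight at most $2\hat W/q$.*
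- *(c) A leaf of $T$ that belongs to $K_0$ has no predecessor in $G$.*

*Proof.* Let $L=\hat W/q$, or $L=1$ if $\hat W=0$. Give weight zero to the tasks of $K_0$.

**The core.** The *core* $K$ consists of $K_0$, the root, and all tasks whose subtree weighs more than $L$. It is upward closed. Fewer than $q$ disjoint subtrees can weigh more than $L$, so $K$ has $\lambda\le q+k$ leaves.

The maximal subtrees disjoint from $K$ are the *side trees*. A side tree $S$ has weight $\ell_S\le L$. We chain its tasks in increasing order, and add an edge from its root to a new dummy task $d_S$.

Suppose that the roots of the side trees $S_1,\dots,S_h$ are the non-core children of $v\in K$, with $h\ge1$. We add the path $d_{S_1}\to\dots\to d_{S_h}\to v$, and an edge from each core child of $v$ to $d_{S_1}$. Ignoring transitive edges, the core and the dummies form an in-tree $K^+$ with $\lambda$ leaves.

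**Tokens.** We send $q+\lambda$ tokens down $K^+$ from its root, much as processors are divided among subtrees in proportional mapping [14]. Each token has a *load*, initially zero, and a *credit* $\max(0,L-\text{load})$.

For a node $x$ of $K^+$, let $\lambda_x$ be the number of leaves of its subtree. Define

$$
N(x)=(\lambda_x-1)L+\sum_{S:\ d_S\text{ is a descendant of }x}\ell_S .
$$

We maintain that the tokens arriving at $x$ have total credit greater than $N(x)$. This holds at the root.

If $x=d_S$, we assign $S$ to an arriving token of minimum load $\theta_S$, and add $\ell_S$ to its load. The total credit was positive, so $\theta_S<L$. It decreases by at most $\ell_S$.

Next, whether or not $x$ is a dummy, suppose that it has children $y_1,\dots,y_c$ with $c\ge1$. The remaining credit exceeds $\sum_iN(y_i)+(c-1)L$. For each $i<c$, give tokens to $y_i$ one at a time until their credit exceeds $N(y_i)$. This uses credit at most $N(y_i)+L$. The remaining tokens go to $y_c$, and their credit exceeds $N(y_c)$.

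Finally, whenever a token is assigned to $S$ and next to $S'$, we add an edge from $d_{S'}$ to the first task of $S$. In this case $d_{S'}$ is a proper descendant of $d_S$, and $\theta_{S'}=\theta_S+\ell_S$. This completes $G$, and (c) is clear.

**Paths.** From one visit to $K^+$ to the next, a path of $G$ moves strictly upward in $K^+$. So $G$ is acyclic, and the core tasks of a path $\pi$ lie on one leaf-to-root path of $T$.

Going down $K^+$, sets of tokens shrink and loads grow. The values $\theta$ are therefore nondecreasing downward. Suppose that $\pi$ visits a side tree $S''$ and later enters $S$. It enters from a dummy $d_{S'}$ that is an ancestor of $d_{S''}$, so

$$
\theta_{S''}\ge\theta_{S'}=\theta_S+\ell_S .
$$

The intervals $[\theta_S,\theta_S+\ell_S)$ of the side trees visited by $\pi$ are thus disjoint, and they lie in $[0,2L)$. This proves (b). When $\hat W=0$, the weight bound is trivial.

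**Memory.** A side tree $S$ is *in progress* from the start of its first task until $d_S$ completes. During that time it uses at most $M_{seq}$, by (1). Each token has at most one side tree in progress.

A core task becomes *current* when all its core children have completed. It remains current until its parent becomes current. If a proper ancestor of $v$ has become current, so has the parent of $v$. The current tasks thus form an antichain of $K$, and there are at most $\lambda$ of them.

Every file in memory that does not belong to a side tree in progress is an input, the execution file, or the output of a current task. By (1), each current task accounts for at most $M_{seq}$. The peak is at most $(q+2\lambda)M_{seq}\le(3q+2k)M_{seq}$. ∎

Algorithm ParTokens applies Lemma 1 to the estimates, with $K_0=\emptyset$, and runs any list schedule of $G$.

**Theorem 3.** *With $\rho$-estimates and any integer $q\ge1$, ParTokens is a one-shot $(2-1/p+2\rho p/q,\ 3q)$-scheduler. For $3\le\alpha\le p/4$, the best memory ratio of a one-shot scheduler with $\rho$-estimates and makespan ratio $\alpha$ lies between $\rho p/(24\alpha)$ and $21\rho p/\alpha$.*

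*Proof.* By Lemma 1(b), every path of $G$ has actual processing time at most $CP+2\rho\hat W/q\le CP+2\rho W/q$. The first claim follows from (2) and Lemma 1(a).

For the upper bound in the second claim, take $q=\lceil2\rho p/(\alpha-2)\rceil\le7\rho p/\alpha$. For the lower bound, Theorem 1 gives $12\alpha\beta\ge\rho(p-2\alpha)\ge\rho p/2$. ∎

### 5.2 Learning the processing times

A task is *known* once an execution of it has completed. The set $U$ of unknown tasks is upward closed. Lemma 1 needs no information on $K_0$, so it is enough to reduce $U$ to fewer than $p$ leaves.

The difficulty is that measuring an inner task requires all its inputs. Keeping every output takes too much memory, while deleting outputs can force the same subtree to be recomputed many times. We therefore keep selected outputs, chosen during the execution.

#### 5.2.1 Algorithm Scout

Some tasks are *marked*, initially only the root. Marks are put only on unknown tasks and are never removed. The *block* of a marked task $v$ consists of the tasks whose nearest marked ancestor is $v$. It is connected, and its root is $v$.

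A block is *finished* when its root is known. The unfinished blocks form a tree. The children of a block in this tree are its *blockers*.

A task is *fresh* until it completes or is *skipped* by the algorithm. An unfinished block is *open* if it contains a fresh task, and *closed* otherwise. A processor can take one of two jobs. It *holds* the block until the job ends.

- **Scan** an open block with at most one blocker. While the block has a fresh task, take the smallest one, $u$. Execute $u$ if all its children are known, and otherwise skip it, in zero time. In both cases, then delete any stored outputs of the unmarked children of $u$.
- **Replay** a closed block with no blocker. Execute all its tasks in increasing order. After each task, delete the outputs of its unmarked children.

When a marked task $v$ completes, its output is kept as a *checkpoint*. At that moment, we delete the checkpoints of the tasks whose parents lie in the block of $v$.

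These jobs always find their inputs in memory. A checkpoint is deleted only when the block containing its parent is finished. The output of an unmarked task, produced by a scan, remains until its parent is executed or skipped. A replay produces all its unmarked inputs itself.

> **Algorithm 1: Scout$(T,p)$**
>
> Mark the root, and set $g_i\leftarrow f_i$ for every task $i$. Whenever a processor is free:
>
> 1. If a block that no processor holds can be scanned or replayed, give this job to the processor.
> 2. Otherwise, if some open block has at least two unknown tasks, perform a *split* and return to step 1:
>    - For each open block $X$ with at least two unknown tasks, let $u_X$ be its smallest unknown task. Let $P_X$ be the path from $u_X$ up to the root of $X$, this root excluded.
>    - Let $\delta$ be the minimum of $g_i$ over all these paths. Subtract $\delta$ from every $g_i$ on these paths.
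>    - Mark the tasks on these paths that now have $g_i=0$.
>    - A processor whose block has been cut continues to scan the piece that contains its running task.
> 3. Otherwise, stop. Running tasks are left running.

Simultaneous completions are handled one at a time. Each split marks at least one new task, so there are fewer than $n$ splits and the algorithm stops. Until then, no processor is idle for a positive amount of time.

#### 5.2.2 Structure of the blocks

Starting $P_X$ at the smallest unknown task ensures that the skipped tasks of a block lie on a single path.

**Lemma 2.** *Every unfinished block $X$ satisfies the following.*

1. *Its non-fresh tasks are smaller than its fresh tasks.*
2. *Suppose that $X$ has a skipped task and its replay has not begun. Let $s$ be its smallest skipped task. Then all skipped tasks of $X$ are ancestors of $s$. Moreover, $X$ has at most one blocker, and the root of this blocker is a child of $s$.*
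3. *If $X$ is held, it has at most one blocker.*

*Proof.* We use induction on the events. Property 1 is preserved because a scan takes the smallest fresh task and a split replaces a block by subsets of it. Blockers are created only by splits. For properties 2 and 3, it is thus enough to consider skips and splits.

Suppose that $u\in X$ is skipped. It has an unknown child $j$.

- If $j$ is unmarked, then $j\in X$ and $j<u$, so $j$ is not fresh and must have been skipped. Hence $u$ is an ancestor of $s$.
- If $j$ is marked, it is the root of the only blocker of $X$. Had $X$ already contained a skipped task, $j$ would be a child of $s\ne u$. So $u$ is the first skipped task of $X$, and property 2 holds with $s=u$.

Now suppose that $X$ is cut by a split. If $X$ has no skipped task, property 2 is vacuous for its pieces. Its running task, if any, is $u_X$. This task lies in the lowest piece, whose blockers are among those of $X$. So property 3 is preserved.

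If $X$ has a skipped task, then $u_X=s$ by property 1, and all new marks in $X$ lie on the path above $s$. The lowest piece contains $s$ and inherits the blocker of $X$, if any. Every other piece has exactly one blocker, namely the piece just below it. This proves property 3.

Consider one of these other pieces, let $z$ be the root of its blocker, and suppose that it contains a skipped task. Every skipped task of the piece is an ancestor of $parent(z)$. By property 1, $parent(z)$ is not fresh. It is unknown because $z$ is, so it has been skipped. It is thus the smallest skipped task of the piece, which proves property 2. ∎

A *stall* is a moment at which step 1 finds no job. All splits, and the final stop, occur at stalls. As in tree contraction [13], we bound the number of branching nodes by the number of leaves.

**Lemma 3.** *At a stall, fewer than $2p$ blocks are open or being replayed. When Scout stops, $U$ has fewer than $p$ leaves.*

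*Proof.* At a stall, fewer than $p$ blocks are held. They include every unfinished block with no blocker and every open block with one blocker. The tree of unfinished blocks thus has fewer than $p$ leaves, and so fewer than $p$ nodes with two or more children. This proves the first claim.

At the stop, the only unknown task of an open block is its root. If this block has a blocker, the root of the blocker has an unknown parent in the block, so the root of the block is not a leaf of $U$.

By Lemma 2, the unknown tasks of a closed block lie on one path, and a replay preserves this. If the block has a blocker, its replay has not begun. All its unknown tasks are then proper ancestors of the root of the blocker, so none is a leaf of $U$.

Hence the leaves of $U$ lie in distinct unfinished blocks with no blocker. There are fewer than $p$ such blocks. ∎

#### 5.2.3 Memory

**Lemma 4.** *The checkpoints in memory have total size at most $2pM_{seq}$ at all times.*

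*Proof.* We first show that the values $\delta$ of all splits sum to at most $M_{seq}$. Consider the last split, if there is one. Choose a task $j$ on one of its paths $P_X$, and let $t=parent(j)$.

At every split, the block $X'$ containing $j$ contained $X$. It was therefore open, and contained the two unknown tasks $j$ and $t$. So a path $P_{X'}$ was selected, and

$$
u_{X'}\le j<t\le\text{root of }X'.
$$

Task numbers increase along this path, so one of its tasks is live at $t$. Every split thus subtracts its value $\delta$ from $g_i$ for some task $i$ live at $t$. Each $g_i$ starts at $f_i$ and remains nonnegative. By (1), $\sum\delta\le M_{seq}$.

Next, the set $A$ of tasks whose checkpoints are in memory is an antichain. Indeed, suppose that $x\in A$ has a proper ancestor in $A$. Then the nearest marked proper ancestor $z$ of $x$ is known. It was marked before it completed, so its completion deleted the checkpoint of $x$. Scout never executes a finished block again, which contradicts $x\in A$.

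If $A$ consists of the root, its size is at most $M_{seq}$. Otherwise $g_x=0$ for each $x\in A$, so $f_x$ is the sum of the amounts subtracted from $g_x$. By Lemma 3, a split uses fewer than $2p$ paths, and each path meets $A$ at most once. Therefore

$$
\sum_{x\in A}f_x\le2p\sum\delta\le2pM_{seq}. \qquad ∎
$$

**Lemma 5.** *Scout has peak memory at most $5pM_{seq}$. When it stops, at most $4pM_{seq}$ is in use.*

*Proof.* The *working memory* of a block consists of the stored outputs of its unmarked tasks, together with $n_u+f_u$ for its running task $u$, if any. All memory other than the checkpoints is working memory.

Consider an open block with smallest fresh task $u$. If the output of an unmarked task $j$ of the block is stored, then $j$ is not fresh and its parent is fresh. By Lemma 2, $j$ is live at $u$. So the working memory of the block is at most $M_{seq}$, by (1). The same bound holds during a replay. Finished blocks, and closed blocks awaiting a replay, have no working memory.

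By Lemma 3, the total working memory at a stall is at most $2pM_{seq}$. Until the next stall, a block is released by its processor only when it becomes closed or finished, and it then has no working memory. So every block with working memory is either currently held, or unchanged since the last stall. The former use at most $pM_{seq}$ in total, and the latter at most $2pM_{seq}$. Before the first stall there is only one block. Adding Lemma 4 gives both bounds. ∎

### 5.3 Algorithm ParScout

> **Algorithm 2: ParScout$(T,p,q)$**
>
> 1. Run Scout$(T,p)$, recording the duration of every completed task. If the root has completed, terminate.
> 2. Let $F$ be the set of tasks that have a completed output in memory. Let $T'$ be the tree of tasks with no ancestor in $F$.
> 3. Let $K_0$ consist of the unknown tasks and all ancestors of running tasks.
> 4. Apply Lemma 1 to $T'$, $K_0$ and $q$, with the recorded durations as weights.
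> 5. Run a one-shot list schedule of the resulting graph, in which the running tasks simply continue.

**Theorem 4.** *For every in-tree, all file sizes, and every integer $q\ge1$, the deterministic non-clairvoyant scheduler ParScout executes each task at most twice, has peak memory at most $(3q+8p)M_{seq}$, and satisfies*

$$
C_{\max}\ \le\ \frac{2W}{p}+\Bigl(1-\frac1p\Bigr)\Bigl(CP+\frac{2W}{q}\Bigr).
$$

*In particular, suitable choices of $q$ give a $(3+\varepsilon,\ (10+6/\varepsilon)p)$-scheduler for every $\varepsilon>0$, and a $(3,\ 6p^2+2p)$-scheduler.*

*Proof.* If the root completes during Scout, the arguments below apply with an empty second phase.

**Validity.** The set $T'$ is upward closed and contains $U$. Every child of a task of $T'$ belongs to $T'$ or to $F$, so all inputs from outside $T'$ are in memory.

Every running task belongs to $T'$. For a scan, this holds because the task is unknown. For a replay, the ancestors of the task within its block have no stored output, and its ancestors outside the block are unknown. The children of a running task are in $F$, so it is a leaf of $T'$ that belongs to $K_0$. By Lemma 1(c) it has no predecessor, and it can be treated as a task started at the beginning of the list schedule, with its remaining time.

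All tasks of $T'\setminus K_0$ are known, so their weights are available and exact. A leaf of $K_0$ is a leaf of $U$ or a running task. By Lemma 3, $K_0$ has fewer than $2p$ leaves.

**Number of executions.** A task is started at most once by a scan, at most once by a replay, and at most once in step 5. The last two cases exclude each other. Indeed, a replay execution that is still running at the stop is not restarted. If it has completed, then from that moment on some ancestor of the task has its output in memory, either within the replay or as a checkpoint. The task is then not in $T'$.

**Memory.** By Lemma 5, step 1 uses at most $5pM_{seq}$, and the files of $F$ occupy at most $4pM_{seq}$. Without these files, $T'$ has sequential peak at most $M_{seq}$. By Lemma 1(a), step 5 needs at most $(3q+4p)M_{seq}$ in addition to $F$.

**Makespan.** Let $E_1$ and $E_2$ be the processor time spent in steps 1 and 5. Each task is executed at most twice, so $E_1+E_2\le2W$. Step 1 keeps all processors busy and lasts $E_1/p$. By Lemma 1(b), every path in step 5 has processing time at most $CP+2W/q$. The claimed bound follows from (2).

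The makespan ratio is therefore at most $3-1/p+2(p-1)/q$. The two special cases are $q=\lceil2p/\varepsilon\rceil$ and $q=2p(p-1)$. ∎

**Complexity.** Scout has $O(n)$ completions, skips and splits, each of which can be handled in time $O(n)$. The construction of Lemma 1 takes time $O(n(q+p))$. Together with the computation of the sequential traversal, the bookkeeping is polynomial in $n$, $p$ and $q$.

## 6 Conclusion

The equivalence of in-trees and out-trees depends on knowing the processing times. Without them, and with a memory ratio that depends only on $p$, out-trees still admit Graham's ratio, whereas the best one-shot ratio for in-trees is $p$. Allowing a second execution of each task, with the same duration, lowers this ratio to 3, and no smaller constant holds for all $p$. A ratio of $3+\varepsilon$ needs only $O(p)M_{seq}$ memory for fixed $\varepsilon$, the same order that is necessary when all times are known.

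We have not determined the exact ratio for a fixed $p$, nor whether ratio 3 can be reached with memory $O(p)M_{seq}$. Our results are worst-case bounds, and the constants in the memory bounds have not been optimized. How much recomputation actual assembly trees require is a question for experiments.

## References

[1] K. Agrawal, O. Druzgal, M. Prabhu, and J. Zhao. Non-clairvoyant scheduling is hard even for trees. arXiv:2610.11006, 2026.

[2] G. Aupy, C. Brasseur, and L. Marchal. Dynamic memory-aware task-tree scheduling. In *IPDPS*, 2017.

[3] G. E. Blelloch, P. B. Gibbons, and Y. Matias. Provably efficient scheduling for languages with fine-grained parallelism. *J. ACM*, 46(2), 1999.

[4] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM*, 46(5), 1999.

[5] L. Eyraud-Dubois, L. Marchal, O. Sinnen, and F. Vivien. Parallel scheduling of task trees with limited memory. *ACM Trans. Parallel Comput.*, 2(2), 2015. Statement numbers refer to arXiv:1410.0329.

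[6] Y. Feng, Z. Yang, and Y. Zhang. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.

[7] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, 17(2), 1969.

[8] J. Hopcroft, W. Paul, and L. Valiant. On time versus space. *J. ACM*, 24(2), 1977.

[9] I. Lamprou, P. Xanthopoulos, E. Filhol, Z. Zhang, D. Barthou, Y. Yuan, T. Su, and D. Soudris. Memory-aware scheduling of large task graphs. arXiv:2611.36304, 2026.

[10] I-T. A. Lee, C. E. Leiserson, T. B. Schardl, J. Sukha, and Z. Zhang. On-the-fly pipeline parallelism. In *SPAA*, 2013.

[11] J. W. H. Liu. An application of generalized tree pebbling to sparse matrix factorization. *SIAM J. Algebraic Discrete Methods*, 8(3), 1987.

[12] L. Marchal, H. Nagy, B. Simon, and F. Vivien. Parallel scheduling of DAGs under memory constraints. In *IPDPS*, 2018.

[13] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *FOCS*, 1985.

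[14] A. Pothen and C. Sun. A mapping algorithm for parallel sparse Cholesky factorization. *SIAM J. Sci. Comput.*, 14(5), 1993.

[15] D. B. Shmoys, J. Wein, and D. P. Williamson. Scheduling parallel machines on-line. *SIAM J. Comput.*, 24(6), 1995.
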